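# Exact Smoothing Thresholds for the Sequential Quadratic Penalty Method in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo smoothed the quadratic penalty of a matrix inequality $g(x)\succeq0$ and proved convergence when the penalty parameter $r\to\infty$ and the smoothing parameter $\epsilon$ satisfy $r\epsilon^2\to0$. We determine how far this condition can be weakened for problems satisfying a level-boundedness assumption. Global minimizers of the smoothed problems approach the solution set for every problem with an affine constraint of order $m\ge2$ if and only if $r\epsilon^{\gamma_m}\to0$, where $\gamma_m=2+1/(3\cdot2^{m-3}-1)$. For problems with $-g$ convex, the exact condition is $r\epsilon^{\gamma_{m+1}}\to0$ when $Dg$ is locally Lipschitz, and boundedness of $r\epsilon^2$ when $g$ is only continuously differentiable. Without convexity the original condition is necessary. For affine constraints whose alternative system has singularity degree at most $d\ge1$, the exact exponent is $2+1/(2^d-1)$. The affine counterexamples are linear semidefinite programs with a unique, strictly complementary solution.

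**Key words:** Semidefinite program, quadratic penalty, smoothing parameter, singularity degree, lower bound.

## 1 Introduction

Penalty methods are attractive in semidefinite programming because they need no strictly feasible point. The quadratic penalty of a matrix inequality is not twice differentiable, so one either changes the penalty (see, e.g., [11]) or smooths it. Huang, Yang and Teo [6] took the second route. Their convergence theorems assume that the penalty parameter $r$ and the smoothing parameter $\epsilon$ satisfy $r\epsilon^2\to0$. The product $r\epsilon^2$ plays the role of the outer weight in the two-parameter penalty methods of Auslender, Cominetti and Haddou [2], Auslender [1], and Auslender and Ramírez [3]. To our knowledge, the convergence theorems for those methods also let this weight tend to zero. A larger $\epsilon$ makes the subproblems smoother, so it is natural to ask how large it can be. We answer this question exactly for several classes of problems.

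Let $S_m$ be the space of real symmetric $m\times m$ matrices with the Frobenius norm. For $X\in S_m$ and a subspace $V\subset R^m$, let $X|_V$ be the restriction of the quadratic form of $X$ to $V$. Block diagonal matrices are written with $\oplus$. The letters $c,C$ denote positive constants that may change from line to line.

The problem under study is
$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t. } x\in R^n,\ g(x)\succeq0,$$
where $f:R^n\to R$ and $g:R^n\to S_m$ are continuously differentiable and the feasible set $X_0$ is nonempty. We call $g$ *concave* if $-g$ is convex in the order $\succeq$. We never require $f$ to be convex. For $\epsilon\ge0$, put
$$P_\epsilon(X)=\big\|\sqrt{X^2+\epsilon^2I}-X\big\|^2 .$$
Then $P_\epsilon\ge P_0$, and $P_0(X)=0$ exactly when $X\succeq0$. A *schedule* is a sequence of positive pairs $(r_k,\epsilon_k)$ with $r_k\to\infty$ and $\epsilon_k\to0$. The $k$th smoothed penalty function is
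$$F_k(x)=f(x)+r_kP_{\epsilon_k}(g(x)).$$
We use the following level-boundedness assumption.

**(A)** For every $\beta\in R$ there is $\rho>0$ such that $\{x:f(x)+\rho P_0(g(x))\le\beta\}$ is bounded.

It holds if $f+\rho P_0\circ g$ is coercive for some $\rho$. It also follows from the hypotheses of [6, Theorem 3.5], because $P_0(X)\ge4\alpha^2$ whenever $\alpha>0$ and $X+\alpha I\not\succeq0$. Under (A), the solution set $S$ is nonempty and compact. Let $v^*$ be the optimal value.

We say that a schedule *solves* (SDP) if $F_k$ has a global minimizer for all large $k$ and $\operatorname{dist}(x_k,S)\to0$ for every choice of global minimizers $x_k$. For $m\ge2$, set
$$N_m=3\cdot2^{m-3}-1,\qquad \gamma_m=2+\frac1{N_m}.$$
Thus $\gamma_2,\gamma_3,\gamma_4,\gamma_5,\dots$ are $4,\ \frac52,\ \frac{11}5,\ \frac{23}{11},\dots$. Our main result, Theorem 4.1, is summarized in the following table.

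| Problems of order $m\ge2$ satisfying (A) | A schedule solves all of them if and only if |
|---|---|
| $g$ arbitrary | $r_k\epsilon_k^2\to0$ |
| $g$ concave | $\sup_k r_k\epsilon_k^2<\infty$ |
| $g$ concave, $Dg$ locally Lipschitz | $r_k\epsilon_k^{\gamma_{m+1}}\to0$ |
| $g$ affine | $r_k\epsilon_k^{\gamma_m}\to0$ |
| $g$ concave, Slater's condition holds | $r_k\epsilon_k^4\to0$ |

Sufficiency in the first row is due to [6]. The last row is elementary, and its exponent is implicit in the proof of [6, Theorem 4.4]. The main contribution lies in the three middle rows, which need no constraint qualification. In the third and fourth rows $r_k\epsilon_k^2$ may tend to infinity. If Slater's condition fails, the optimal values of the penalty problems then tend to $+\infty$, although their minimizers approach $S$.

For affine $g$, the exponent is controlled by the singularity degree of the *alternative* system (Theorem 4.2). The singularity degree of the constraint itself does not control it: degree two already rules out every exponent larger than $2$ when the order is unrestricted (Corollary 4.1).

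Our tools come from facial reduction [4, 5]. The chains of matrices in Section 2 are essentially the hyper feasible partitions of Lourenço, Muramatsu and Tsuchiya [8]. The loss of a square at each step is the mechanism behind Sturm's error bound [10]. Pataki and Touzov [9] related the singularity degree of a dual system to large solutions of strictly feasible problems, and our examples are homogeneous variants of Khachiyan's example in the form given there. What we add is a two-sided estimate for the excess of the smoothed penalty over its infimum, and the exact thresholds that follow from it.

Section 2 estimates the penalty term on a subspace. Section 3 proves convergence of minimizers, optimal values and stationary points. Section 4 constructs the counterexamples and states the exact thresholds. Section 5 contains concluding remarks.

## 2 Some Estimates for the Smoothed Penalty Term

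Let
$$\phi(t)=\big(\sqrt{t^2+1}-t\big)^2,\qquad \Phi(X)=\operatorname{trace}\phi(X).$$
Then $P_\epsilon(X)=\epsilon^2\Phi(X/\epsilon)$ for $\epsilon>0$. We set $\Phi=0$ on matrices of order zero.

**Lemma 2.1.** (i) The function $\phi$ is positive, decreasing, convex, and Lipschitz on each half-line $[a,\infty)$. Moreover, $\phi(0)=1$, $\phi'(0)=-2$, and
$$\frac1{4t^2+4}\le\phi(t)\le\frac1{4t^2}\quad(t>0),\qquad \lim_{t\to+\infty}t^3\phi'(t)=-\frac12 .$$

(ii) $\Phi$ is convex and continuously differentiable.

(iii) If $X\preceq Y$, then $\Phi(X)\ge\Phi(Y)$. For every subspace $V$, $\Phi(X)\ge\Phi(X|_V)$.

**Proof.** For (i), note that $\sqrt{t^2+1}-t$ is positive, decreasing and convex, that $\phi(t)=(\sqrt{t^2+1}+t)^{-2}$, and that $\phi'(t)=-2\phi(t)/\sqrt{t^2+1}$. Statement (ii) is standard for trace functions of convex, continuously differentiable functions [7]. Statement (iii) follows from (i), the monotonicity of eigenvalues and Cauchy's interlacing theorem. □

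In particular, $\Phi\circ g$ is convex whenever $g$ is concave.

**Definition 2.1.** Let $L$ be a subspace of $S_m$. A *chain of length* $d\ge0$ for $L$ consists of matrices $A_1,\dots,A_d\in L$ and subspaces $R^m=V_0\supsetneq\dots\supsetneq V_d$ such that

- $A_j|_{V_{j-1}}$ is positive semidefinite with kernel $V_j$, for $j=1,\dots,d$;
- $L|_{V_d}=\{X|_{V_d}:X\in L\}$ contains no nonzero positive semidefinite matrix.

The least length of a chain is denoted by $d(L)$.

A chain exists, since we can keep choosing matrices $A_j$ until the second condition holds. The number $d(L)$ is the singularity degree of the alternative system $Y\in L^\perp$, $Y\succeq0$ (see [9]).

**Definition 2.2.** Let $\kappa(L)=\inf_{X\in L}\Phi(X)$. A number $N\ge0$ is *admissible* for $L$ if there is $C$ such that, for every $\eta\in(0,1]$, some $X\in L$ satisfies
$$\|X\|\le C\eta^{-N},\qquad \Phi(X)\le\kappa(L)+C\eta .$$

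Any number larger than an admissible one is admissible. To find admissible numbers, we use a quantitative Schur complement argument.

**Lemma 2.2.** Let $A\succeq0$ have kernel $U$. There is $C$, depending only on $A$, such that
$$B+C\frac{b^2}{\eta}A+\eta I\succeq0$$
whenever $B|_U\succeq0$, $\|B\|\le b$ and $0<\eta\le b$.

**Proof.** Write $v=u+w$ with $u\in U$ and $w\perp U$. Then
$$v^TBv\ge-2b\|u\|\|w\|-b\|w\|^2\ge-\eta\|u\|^2-\frac{2b^2}{\eta}\|w\|^2,$$
while $v^TAv\ge c\|w\|^2$. □

**Proposition 2.1.** Let $L$ be a subspace of $S_m$.

(i) $2^{d(L)}-1$ is admissible for $L$.

(ii) If $m\ge2$, then $N_m$ is admissible for $L$.

(iii) If $L$ consists of diagonal matrices, then $1/2$ is admissible for $L$.

**Proof.** Take any chain, of length $d$, and put $V=V_d$. By compactness, $\lambda_{\min}(W)\le-c\|W\|$ for $W\in L|_V$ if $V\neq\{0\}$. Hence $\Phi$ attains its minimum on $L|_V$, say at $W_*=A_*|_V$ with $A_*\in L$. By Lemma 2.1(iii),
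$$\Phi(X)\ge\Phi(W_*)\quad\text{for all }X\in L. \tag{1}$$
If $d=0$, then $0$ is admissible. Let $d\ge1$ and $0<\eta\le1$. We carry out one construction in two settings:

- in the *general setting*, $T=\eta^{-1}$;
- in the *special setting*, available when $L|_V=\{0\}$, we take $A_*=0$ and $T=\eta^{-1/2}$.

With respect to $V\oplus V^\perp$, let $\Delta=W_*\oplus TI$. We choose $t_d,\dots,t_1\ge0$ in turn so that
$$B_j=A_*+\sum_{i\ge j}t_iA_i-\Delta+(d-j+1)\eta I$$
is positive semidefinite on $V_{j-1}$.

The fixed matrix $B=A_*-(W_*\oplus0)$ vanishes on $V$. By Lemma 2.2, $B+t'A_d+\eta I\succeq0$ on $V_{d-1}$ for some $0\le t'\le C/\eta$. In the special setting $B=0$, and we take $t'=0$. Also $t''A_d\succeq0\oplus TI$ on $V_{d-1}$ for some $0\le t''\le CT$. Put $t_d=t'+t''$. In both settings, $t_d$ and $\|B_d\|$ are at most $b_d:=CT$, where we may assume $b_d\ge1$.

Suppose that $B_{j+1}$ has been constructed and $\|B_{j+1}\|\le b_{j+1}$. Lemma 2.2, applied on $V_{j-1}$ to $A_j$ and $B_{j+1}$, provides $t_j$. Both $t_j$ and $\|B_j\|$ are at most $b_j:=Cb_{j+1}^2/\eta$, with $C\ge1$. Thus $b_j/\eta=C(b_{j+1}/\eta)^2$. It follows that $X=A_*+\sum_it_iA_i\in L$ satisfies
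$$\|X\|\le C\eta\,(T/\eta)^{2^{d-1}},\qquad X\succeq\Delta-d\eta I. \tag{2}$$
In both settings $\phi(T)\le C\eta$. Lemma 2.1 therefore gives
$$\Phi(X)\le\Phi(W_*)+m\phi(T)+C\eta\le\Phi(W_*)+C\eta.$$
Together with (1), this shows that $\kappa(L)=\Phi(W_*)$. By (2), the general setting makes $2^d-1$ admissible, which proves (i). The special setting makes $3\cdot2^{d-2}-1$ admissible.

For (ii), we distinguish three cases.

- If $\dim V\ge2$, then $d\le m-2$, and $2^d-1\le N_m$.
- If $\dim V=1$, then $L|_V=\{0\}$ and $1\le d\le m-1$. The special setting applies, and $3\cdot2^{d-2}-1\le N_m$.
- If $V=\{0\}$, then (2) with small $\eta$ gives a positive definite matrix in $L$. This matrix is a chain of length one in the special setting, so $1/2$ is admissible, and $1/2\le N_m$.

For (iii), let $A_1$ be a positive semidefinite matrix of maximal rank in $L$, and let $V$ be its kernel. If some $X\in L$ had $X|_V$ positive semidefinite and nonzero, then $X+tA_1$ would contradict maximality for large $t$. So $W_*$ and $A_*$ can be chosen as above, and (1) holds. Since all the matrices are diagonal, $X=A_*+C\eta^{-1/2}A_1\succeq W_*\oplus\eta^{-1/2}I$. Hence $\Phi(X)\le\Phi(W_*)+m\eta/4$. □

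## 3 Convergence Analysis of Minimizers, Optimal Values and Stationary Points

Throughout this section $g$ is concave. Define
$$\kappa=\inf_{x\in R^n,\ \epsilon>0}\Phi\big(g(x)/\epsilon\big),\qquad Q_k(x)=r_k\epsilon_k^2\big[\Phi(g(x)/\epsilon_k)-\kappa\big].$$
If Slater's condition holds, then $\kappa=0$. Otherwise every $g(x)$ has a nonpositive eigenvalue, and $1\le\kappa\le m$. The function $Q_k$ is convex and nonnegative, and
$$F_k=f+Q_k+\kappa r_k\epsilon_k^2 .$$
The last term may be large, but it does not affect the minimizers.

### 3.1 Approximation of Feasible Points

For $y\in X_0$, let $L_y=\{sg(y)+Dg(y)(z):s\in R,\ z\in R^n\}$. If $g$ is affine, then $L_y$ is the linear span of $g(R^n)$, which we denote by $L(g)$.

Let $X=sg(y)+Dg(y)(z)$ and $\epsilon s\le1$. Since $g(y)\succeq0$, we have
$$\frac{g(y+\epsilon z)}{\epsilon}\succeq X-\theta I,\qquad \theta=\frac{\|g(y+\epsilon z)-g(y)-\epsilon Dg(y)(z)\|}{\epsilon}. \tag{3}$$

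**Lemma 3.1.** $\kappa(L_y)=\kappa$ for every $y\in X_0$.

**Proof.** By concavity, $g(x)\preceq g(y)+Dg(y)(x-y)$, and the right side lies in $L_y$. Dividing by $\epsilon$ and using Lemma 2.1(iii), we get $\kappa\ge\kappa(L_y)$. Conversely, for fixed $X\in L_y$, (3) gives
$$\limsup_{\epsilon\to0^+}\Phi\big(g(y+\epsilon z)/\epsilon\big)\le\Phi(X). \tag{4}$$
Hence $\kappa\le\kappa(L_y)$. □

**Proposition 3.1.** Suppose that one of the following conditions holds:

(a) $\{r_k\epsilon_k^2\}$ is bounded;

(b) $m\ge2$, $Dg$ is locally Lipschitz, and $r_k\epsilon_k^{\gamma_{m+1}}\to0$;

(c) $g$ is affine, and $r_k\epsilon_k^{2+1/N}\to0$ for some $N>0$ admissible for $L(g)$;

(d) Slater's condition holds, and $r_k\epsilon_k^4\to0$.

Then for every $y\in X_0$ there are points $y_k\to y$ with $Q_k(y_k)\to0$.

**Proof.** (a) By Lemma 3.1, (4) and a diagonal argument, there are $y_k\to y$ with $\Phi(g(y_k)/\epsilon_k)\to\kappa$. Hence $Q_k(y_k)\to0$.

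For (b) and (c), fix a linear right inverse of the map $(s,z)\mapsto sg(y)+Dg(y)(z)$ onto $L_y$. Let $N$ be admissible for $L_y$ and $\eta_k\in(0,1]$. We obtain matrices $Y_k=s_kg(y)+Dg(y)(z_k)$ with
$$|s_k|+\|z_k\|\le C\eta_k^{-N},\qquad \Phi(Y_k)\le\kappa+C\eta_k .$$
In particular, the eigenvalues of $Y_k$ are bounded below. Put $y_k=y+\epsilon_kz_k$.

(b) Take $N=N_m$ and $\eta_k=\epsilon_k^{1/(2N+1)}$. Then $\epsilon_k\eta_k^{-N}\to0$, so $y_k\to y$ and (3) applies for large $k$. The remainder in (3) satisfies
$$\theta\le C\epsilon_k\|z_k\|^2\le C\epsilon_k\eta_k^{-2N}=C\eta_k .$$
By Lemma 2.1, $Q_k(y_k)\le Cr_k\epsilon_k^2\eta_k$. Since $2N_m+1=N_{m+1}$, this bound equals $Cr_k\epsilon_k^{\gamma_{m+1}}$.

(c) Choose $\delta_k\ge\epsilon_k$ tending to zero so slowly that $r_k\epsilon_k^{2+1/N}\delta_k^{-1/N}\to0$. Take $\eta_k=(\epsilon_k/\delta_k)^{1/N}$. Then $\epsilon_k\eta_k^{-N}=\delta_k\to0$, so $y_k\to y$ and (3) applies with $\theta=0$. Hence $Q_k(y_k)\le Cr_k\epsilon_k^2\eta_k\to0$.

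(d) Let $g(\hat x)\succ0$, $\delta_k=(r_k\epsilon_k^4)^{1/4}$ and $y_k=y+\delta_k(\hat x-y)$. For large $k$, concavity gives $g(y_k)\succeq c\delta_kI$. Hence $Q_k(y_k)\le Cr_k\epsilon_k^4/\delta_k^2\to0$. □

### 3.2 Convergence Results

**Theorem 3.1.** Let $g$ be concave, and let one of the conditions of Proposition 3.1 hold.

(i) If (A) holds, then the schedule solves (SDP), and
$$\min F_k-\kappa r_k\epsilon_k^2\to v^* .$$

(ii) Suppose that $x_k\to\bar x$ and $\nabla F_k(x_k)\to0$ along a subsequence. Then $\bar x\in X_0$, and $\nabla f(\bar x)^T(y-\bar x)\ge0$ for all $y\in X_0$.

**Proof.** Fix $\rho>0$. Since $P_{\epsilon_k}(g(x))-\kappa\epsilon_k^2\ge0$, whenever $r_k\ge\rho$ we have
$$Q_k(x)\ge\rho\big[P_{\epsilon_k}(g(x))-\kappa\epsilon_k^2\big]\ge\rho P_0(g(x))-\rho\kappa\epsilon_k^2\quad\text{for all }x. \tag{5}$$

(i) Apply Proposition 3.1 to a point $y\in S$. Then $f(y_k)+Q_k(y_k)\to v^*$. By (5) and (A) with $\beta=v^*+2$, for large $k$ the sets $\{f+Q_k\le v^*+1\}$ are nonempty and lie in one bounded set. So minimizers $x_k$ exist and form a bounded sequence.

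By (5), any limit point $\bar x$ satisfies $f(\bar x)+\rho P_0(g(\bar x))\le v^*$ for every $\rho>0$. Thus $\bar x\in S$. Finally,
$$f(x_k)\le f(x_k)+Q_k(x_k)\le f(y_k)+Q_k(y_k),$$
and both outer terms tend to $v^*$.

(ii) Let $y\in X_0$, with $y_k$ as in Proposition 3.1. By convexity,
$$Q_k(x_k)\le Q_k(y_k)+\nabla Q_k(x_k)^T(x_k-y_k).$$
Along the subsequence, $\nabla Q_k(x_k)\to-\nabla f(\bar x)$. Passing to the limit and using (5), we obtain
$$\rho P_0(g(\bar x))\le\nabla f(\bar x)^T(y-\bar x)\quad\text{for every }\rho>0.$$
Both assertions follow. □

**Remark 3.1.** The proof of (i) uses concavity only through Proposition 3.1. If $r_k\epsilon_k^2\to0$, it applies to an arbitrary $g$, with $\kappa$ replaced by $0$ and $y_k=y$. This recovers [6, Theorem 3.5] under (A).

For optimal values, the condition of [6] cannot be weakened on any problem with a concave constraint that satisfies (A) and violates Slater's condition.

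**Corollary 3.1.** Let $g$ be concave, let (A) hold, and suppose that Slater's condition fails. Then $\inf F_k\to v^*$ if and only if $r_k\epsilon_k^2\to0$.

**Proof.** By (A), $f+\rho P_0\circ g$ is bounded below for some $\rho$. By (5), $\inf F_k\ge\kappa r_k\epsilon_k^2-C$ for large $k$, and here $\kappa\ge1$. So either of the two conditions implies that $\{r_k\epsilon_k^2\}$ is bounded. Now apply Theorem 3.1(i). □

## 4 Sharpness of the Conditions on the Parameters

### 4.1 Three Families of Constraints

For $x\in R^p$, let
$$M_p(x)=\begin{pmatrix}x_1&&&x_2\\&\ddots&&\vdots\\&&x_{p-1}&x_p\\x_2&\cdots&x_p&0\end{pmatrix}\in S_p,$$
with $M_1=(0)$. Fix $p\ge2$. Let $E\in S_{p-1}$ have a $1$ in its lower right corner and zeros elsewhere. Define
$$\begin{aligned}
H_1(x)&=M_p(x)\oplus(x_p)&&\in S_{p+1},\\
H_2(x)&=\Big(M_{p-1}(x_2,\dots,x_p)-\frac{x_2^2}{x_1}E\Big)\oplus(x_p)&&\in S_p\qquad(x_1>0),\\
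H_3(x)&=\big(M_p(x)-x_pI\big)\oplus(2x_p)&&\in S_{p+1}.
\end{aligned}$$
Each $H_i$ is concave and positively homogeneous on its domain. Hence $\Psi_i=\Phi\circ H_i$ is convex.

The function $\psi(t)=\phi(-t)+\phi(2t)$ is convex and coercive, with $\psi(0)=2$ and $\psi'(0)=-2$. It therefore has a minimizer $t_*>0$, and $\psi(t_*)<2$. Put
$$\kappa_1=\kappa_2=1,\quad\kappa_3=\psi(t_*),\qquad \nu_1=\nu_2=N_{p+1}=3\cdot2^{p-2}-1,\quad \nu_3=2^{p-1}-1 .$$

**Lemma 4.1.** Let $i\in\{1,2,3\}$. There are $c,C>0$ such that the following hold for all small $\eta>0$.

(i) If $\Psi_i(x)\le\kappa_i+\eta$, then $x_1\ge c\eta^{-\nu_i}$.

(ii) There is $\xi$ with $\xi_1>0$, $\|\xi\|\le C\eta^{-\nu_i}$ and $\Psi_i(\xi)\le\kappa_i+C\eta$.

**Proof.** (i) We first show that
$$x_{j+1}^2\le\eta(x_j+\eta),\qquad j=1,\dots,p-1, \tag{6}$$
and that $x_p\ge c\eta^{-1/2}$ for $i=1,2$, while $x_p\ge c$ for $i=3$.

Let $i=1$ or $2$, and let $\lambda$ be the least eigenvalue of the first block of $H_i(x)$. The corner entry of this block is nonpositive, so $\lambda\le0$. We have
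$$1-2\lambda+\phi(x_p)\le\phi(\lambda)+\phi(x_p)\le1+\eta .$$
Hence $\lambda\ge-\eta$ and $\phi(x_p)\le\eta$. By Lemma 2.1(i), $x_p\ge c\eta^{-1/2}$.

For $i=1$, (6) follows from the $2\times2$ principal minors of $M_p(x)+\eta I\succeq0$. For $i=2$, the corner entry gives $x_2^2/x_1\le\eta$, which yields the case $j=1$. The minors of $M_{p-1}(x_2,\dots,x_p)+\eta I\succeq0$ give the other cases.

Let $i=3$, $t=x_p$ and $\lambda=\lambda_{\min}(M_p(x))\le0$. Then
$$\kappa_3+\eta\ge\phi(\lambda-t)+\phi(2t)\ge\psi(t)\ge2-2t .$$
Since $\kappa_3<2$, we get $t\ge c$ for small $\eta$. Also $\psi(t)\ge\kappa_3$, and $\phi'\le-2$ on $(-\infty,0]$. Therefore
$$\eta\ge\phi(\lambda-t)-\phi(-t)\ge-2\lambda .$$
Thus $M_p(x)+\eta I\succeq0$, and (6) follows again.

Now put $u_j=x_j/(2\eta)$. By (6), $u_j\ge2u_{j+1}^2-\frac12$, which is at least $u_{j+1}^2$ when $u_{j+1}\ge1$. Since $u_p\ge1$ for small $\eta$, induction gives
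$$x_1\ge2\eta\,\big(x_p/(2\eta)\big)^{2^{p-1}} .$$
The lower bounds on $x_p$ complete the proof of (i).

(ii) Put $\xi_p=\eta^{-1/2}$ for $i=1,2$, and $\xi_p=t_*$ for $i=3$. For $j<p$, put $\xi_j=\xi_{j+1}^2/\eta$. For small $\eta$ we have $\xi_1\ge\dots\ge\xi_p$, and $\xi_j\ge c/\eta$ for $j<p$. Moreover,
$$\xi_1=\eta(\xi_p/\eta)^{2^{p-1}}\le C\eta^{-\nu_i}.$$
The inequality $2\xi_{j+1}ab\ge-\frac12\xi_ja^2-2\eta b^2$, valid for all real $a,b$, shows that
$$M_p(\xi)\succeq\operatorname{diag}\big(\xi_1/2,\dots,\xi_{p-1}/2,\,-2p\eta\big).$$
In the same way, the first block of $H_2(\xi)$ dominates this diagonal matrix with its first entry removed. By Lemma 2.1,
$$\Psi_i(\xi)\le\phi(-2p\eta)+\phi(\eta^{-1/2})+\sum_{j<p}\phi(\xi_j/2)\le1+C\eta\qquad(i=1,2),$$
$$\Psi_3(\xi)\le\phi(-t_*-2p\eta)+\phi(2t_*)+\sum_{j<p}\phi(\xi_j/2-t_*)\le\kappa_3+C\eta .$$
This proves (ii). □

The two estimates match. Convexity turns them into a lower bound on the gradient of the penalty term.

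**Lemma 4.2.** Let $i\in\{1,2,3\}$ and $\nu=\nu_i$. There are $c,R_0>0$ such that
$$\big\|\nabla(P_\epsilon\circ H_i)(x)\big\|\ge c\,\epsilon^{2+1/\nu}\,\delta^{-1-1/\nu} \tag{7}$$
whenever $x$ is in the domain of $H_i$, $\|x\|\le\delta$ and $0<\epsilon\le\delta/R_0$.

**Proof.** Let $w=x/\epsilon$ and $R=\delta/\epsilon\ge R_0$, where $R_0$ is large. With the constants of Lemma 4.1, define $\eta$ by $c\eta^{-\nu}=2R$. Since $\|w\|\le R$, Lemma 4.1(i) gives $\Psi_i(w)>\kappa_i+\eta$.

Lemma 4.1(ii), applied with $\eta/(2C)$ in place of $\eta$, gives a point $\xi$ with $\|\xi\|\le C'R$ and $\Psi_i(\xi)\le\kappa_i+\eta/2$. By convexity,
$$\eta/2\le\Psi_i(w)-\Psi_i(\xi)\le(1+C')R\,\|\nabla\Psi_i(w)\| .$$
Thus $\|\nabla\Psi_i(w)\|\ge c'R^{-1-1/\nu}$. By homogeneity, $\nabla(P_\epsilon\circ H_i)(x)=\epsilon\nabla\Psi_i(w)$, and (7) follows. □

### 4.2 The Counterexamples

The function $H_2$ is not defined on all of $R^p$, so we need a standard extension device. Write $e_j$ for the $j$th unit vector.

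**Lemma 4.3.** Let $q$ be convex and of class $C^1$ (resp. $C^\infty$) on $\{x\in R^2:x_1>0\}$. There is a convex function $\tilde q$ of the same class on $R^2$ that equals $q$ near $e_1$.

**Proof.** Let $\chi$ be a convex $C^\infty$ function with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$. Then $0\le\chi'\le1$. So the map $(u,v)\mapsto v+\chi(u-v)$ is convex and nondecreasing in each variable.

Let $h(x)=K(\|x-e_1\|^2-1/8)$. Choose $K$ so large that $h(e_1)<q(e_1)-1$ and $h>q+1$ on the circle $\|x-e_1\|=1/2$. Set $\tilde q=h+\chi(q-h)$ inside this circle and $\tilde q=h$ elsewhere. The two formulas agree near the circle. Hence $\tilde q$ has the required smoothness and is locally convex, and therefore convex. It equals $q$ near $e_1$. □

For $i=1,3$, consider the linear semidefinite program
$$(SDP_i)\qquad\min\ \operatorname{trace}H_i(x)\quad\text{s.t. }H_i(x)\succeq0 .$$
Its feasible set is $\{te_1:t\ge0\}$, and its unique solution is $0$. The identity matrix is a strictly complementary multiplier. In terms of the eigenvalues of $H_i(x)$,
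$$f(x)+P_0(H_i(x))=\sum_j\big[\lambda_j+(|\lambda_j|-\lambda_j)^2\big].$$
Since $H_i$ is injective, this function is coercive, and (A) holds.

Next, apply Lemma 4.3 to $q=x_2^2/x_1$. Let $\tilde H_2$ be $H_2$ with $x_2^2/x_1$ replaced by $\tilde q(x_1,x_2)$. This map is concave and $C^\infty$ on $R^p$. Consider
$$(SDP_2)\qquad\min\ \|x-e_1\|^2\quad\text{s.t. }\tilde H_2(x)\succeq0 .$$
It satisfies (A), and its unique solution is $e_1$.

**Proposition 4.1.** Let $i\in\{1,2,3\}$, and suppose that $r_k\epsilon_k^{2+1/\nu_i}\not\to0$. Then the solution of $(SDP_i)$ has a neighbourhood that, for infinitely many $k$, contains no stationary point of $F_k$.

**Proof.** Restrict $k$ to an infinite set on which $r_k\epsilon_k^{2+1/\nu_i}\ge c_0>0$.

For $i=1,3$, the gradient of $f$ is constant. Fix $\delta>0$ so small that $cc_0\delta^{-1-1/\nu_i}>\|\nabla f\|$, with $c$ from (7). For large $k$, (7) shows that $\nabla F_k\ne0$ on the ball $\|x\|\le\delta$.

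For $i=2$, apply (7) with $\delta=2$. Near $e_1$, the gradient of the penalty term has norm at least a positive constant independent of large $k$. On the other hand, $\nabla f(x)=2(x-e_1)$ tends to zero as $x\to e_1$. □

If $g$ is only continuously differentiable, no divergence of $r_k\epsilon_k^2$ can be allowed.

**Proposition 4.2.** Suppose that $\{r_k\epsilon_k^2\}$ is unbounded. There is a problem with $n=m=2$, with $f$ strongly convex and $g$ concave and continuously differentiable, that the schedule does not solve.

**Proof.** Put $\mu_k=r_k\epsilon_k^2$ and pass to a subsequence with $\mu_k\to\infty$. Let
$$b_k=\max\{1/\mu_k,\epsilon_k\},\qquad T_k=b_k^{-1/4},\qquad\tau_k=\epsilon_kT_k .$$
Then $b_k\to0$, $T_k\to\infty$ and $\tau_k\le\epsilon_k^{3/4}\to0$. After passing to a further subsequence and relabelling, we have $b_{k+1}\le b_k/2$ and $2\tau_{k+1}<\tau_k$.

Define $\omega'$ by
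$$\omega'(\tau_k)=b_{k+1},\qquad\omega'(2\tau_k)=b_k,$$
affine between consecutive nodes, zero on $(-\infty,0]$, and constant beyond $2\tau_1$. This function is continuous and nondecreasing. Let $\omega(u)=\int_0^u\omega'$.

The perspective $q(a,z)=a\,\omega(z/a)$ is nonnegative, convex and continuously differentiable for $a>0$. With $\tilde q$ from Lemma 4.3, set
$$f(a,z)=(a-1)^2+z^2,\qquad g(a,z)=\operatorname{diag}\big(z,\,-\tilde q(a,z)\big).$$
The unique solution is $(1,0)$.

Suppose that stationary points $(a_k,z_k)$ of $F_k$ converge to $(1,0)$. For large $k$ we have $0<a_k\le2$, and $\tilde q=q$ near $(a_k,z_k)$. Put $u_k=z_k/a_k$ and $\sigma_k=|\phi'(-q(a_k,z_k)/\epsilon_k)|\ge2$. Stationarity means that
$$|\phi'(z_k/\epsilon_k)|=\sigma_k\omega'(u_k)+\frac{2z_k}{r_k\epsilon_k}, \tag{8}$$
$$2(a_k-1)=r_k\epsilon_k\sigma_k\big[u_k\omega'(u_k)-\omega(u_k)\big]. \tag{9}$$

Suppose that $u_k<2\tau_k$ for infinitely many $k$. For these $k$,
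$$z_k/\epsilon_k\le4T_k,\qquad\omega'(u_k)\le b_k,\qquad q(a_k,z_k)/\epsilon_k\le4T_kb_k\to0 .$$
So $\sigma_k\le3$ eventually. Also $T_k/r_k\le T_k\epsilon_k^2b_k\le b_k$ eventually. Then (8) gives
$$|\phi'(4T_k)|\le11b_k=11T_k^{-4},$$
contrary to Lemma 2.1(i).

Hence $u_k\ge2\tau_k$ for large $k$. Consequently,
$$u_k\omega'(u_k)-\omega(u_k)=\int_0^{u_k}\big[\omega'(u_k)-\omega'(v)\big]\,dv\ge\tau_k(b_k-b_{k+1})\ge\frac{\tau_kb_k}2 .$$
By (9), $2(a_k-1)\ge\mu_kb_kT_k\ge T_k\to\infty$, a contradiction. □

### 4.3 The Exact Thresholds

**Theorem 4.1.** Fix $m\ge2$, and consider problems of order $m$, in any number of variables, that satisfy (A). A schedule solves

(a) all such problems if and only if $r_k\epsilon_k^2\to0$;

(b) all those with $g$ concave if and only if $\{r_k\epsilon_k^2\}$ is bounded;

(c) all those with $g$ concave and $Dg$ locally Lipschitz if and only if $r_k\epsilon_k^{\gamma_{m+1}}\to0$;

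(d) all those with $g$ affine if and only if $r_k\epsilon_k^{\gamma_m}\to0$;

(e) all those with $g$ concave that satisfy Slater's condition if and only if $r_k\epsilon_k^4\to0$.

The conditions remain necessary if $f$ is required to be convex. In (c), $g$ may also be required to be $C^\infty$. In (d) and (e), the problem may be required to be a linear semidefinite program.

**Proof.** *Sufficiency.* Statement (a) is Remark 3.1. The others follow from Theorem 3.1(i), together with Proposition 2.1(ii) in case (d).

*Necessity.* Appending an identity block to $g$ changes each $F_k$ by a constant. So it is enough to give examples of order at most $m$.

(a) Suppose that $r_k\epsilon_k^2\ge c_0>0$ for infinitely many $k$. Take $f(x)=c_0x^2/8$ and $g(x)=x^2(x-1)$ on $R$, so that $S=\{0\}$. For $x\le1$ we have $g(x)\le0$, and hence $F_k(x)\ge r_k\epsilon_k^2$. However,
$$F_k(2)=c_0/2+r_k\epsilon_k^2\phi(4/\epsilon_k)<r_k\epsilon_k^2$$
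for all large $k$ in the infinite set. For these $k$, every minimizer exceeds $1$.

(b) This is Proposition 4.2.

(c) Apply Proposition 4.1 with $i=2$ and $p=m$.

(e) Take $f(x)=g(x)=x$ on $R$. Suppose that the minimizers $x_k$ tend to $0$. For each $\delta>0$ and large $k$, stationarity gives
$$1=r_k\epsilon_k|\phi'(x_k/\epsilon_k)|\ge r_k\epsilon_k|\phi'(\delta/\epsilon_k)| .$$
By Lemma 2.1(i), $\limsup r_k\epsilon_k^4\le2\delta^3$. Since $\delta$ is arbitrary, $r_k\epsilon_k^4\to0$.

(d) For $m=2$, use the example in (e). For $m\ge3$, apply Proposition 4.1 with $i=1$ and $p=m-1$. □

**Remark 4.1.** For diagonal affine constraints, the exact condition is $r_k\epsilon_k^4\to0$ in every order, even if Slater's condition is not assumed. This follows from Proposition 2.1(iii), Theorem 3.1(i) and the example in (e). So the decrease of $\gamma_m$ to $2$ does not occur in linear programming.

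The next theorem replaces the order by a structural parameter.

**Theorem 4.2.** Fix $d\ge1$. A schedule solves every problem, of any order, that satisfies (A) and has $g$ affine with $d(L(g))\le d$ if and only if
$$r_k\epsilon_k^{\,2+1/(2^d-1)}\to0 .$$

**Proof.** Sufficiency follows from Proposition 2.1(i) and Theorem 3.1(i).

For necessity, apply Proposition 4.1 with $i=3$ and $p=d+1$. It remains to check that $d(L(H_3))\le d$. For $j=1,\dots,d$, take $A_j=H_3(e_j)$ and $V_j=\operatorname{span}\{e_{j+1},\dots,e_{p+1}\}\subset R^{p+1}$. On $V_{j-1}$, the matrix $A_j$ equals $e_je_j^T$. Moreover, $L(H_3)|_{V_d}=\{\operatorname{diag}(-t,2t):t\in R\}$ contains no nonzero positive semidefinite matrix. So this is a chain of length $d$. □

**Remark 4.2.** Theorem 4.2 does not depend on the square-root smoothing. Apart from numerical constants, its proof uses only that $\phi$ is convex and continuously differentiable, and that
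$$\phi(0)>0,\qquad\phi(t)\ge(|t|-t)^2,\qquad\phi(t)=O(1/t)\ \text{ as }t\to+\infty .$$
These properties imply that $\phi$ is nonincreasing and $\phi'(0)<0$. The same threshold therefore holds for the penalty $r\epsilon^2\operatorname{trace}\phi(g(x)/\epsilon)$ with any such $\phi$, for example $\phi(t)=4\ln^2(1+e^{-t})$.

Finally, we compare with the singularity degree of an affine constraint $g(x)\succeq0$ itself [5, 10]. This is the least $s$ for which there are $Z_1,\dots,Z_s\in L(g)^\perp$ and subspaces $R^m=U_0\supsetneq\dots\supsetneq U_s$ such that each $Z_j|_{U_{j-1}}$ is positive semidefinite with kernel $U_j$, and $g(y)|_{U_s}\succ0$ for some $y\in X_0$. Degree zero is Slater's condition.

**Corollary 4.1.** Consider problems of any order that satisfy (A) and have $g$ affine. A schedule solves all those of singularity degree

(i) zero if and only if $r_k\epsilon_k^4\to0$;

(ii) at most one if and only if $r_k\epsilon_k^3\to0$;

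(iii) at most two if and only if $r_k\epsilon_k^\gamma\to0$ for every $\gamma>2$.

The last condition suffices for every singularity degree.

**Proof.** Statement (i) follows from Theorem 3.1(i) and the example in Theorem 4.1(e).

(ii) In degree zero, sufficiency follows from (i). In degree one, $\operatorname{trace}(Z_1g(y))=0$ and $g(y)|_{U_1}\succ0$. Hence the kernel $V$ of $g(y)$ equals the range of $Z_1$. Every matrix in $L(g)|_V$ is orthogonal to $Z_1|_V\succ0$, so none is nonzero and positive semidefinite. Thus $g(y)$ is a chain of length one, or $d(L(g))=0$ if $g(y)=0$. Theorem 4.2 with $d=1$ gives sufficiency.

For necessity, use $(SDP_3)$ with $p=2$, for which $\nu_3=1$. Its singularity degree is at most one, as shown by $Z_1=\operatorname{diag}(0,2,1)$ and $y=e_1$.

(iii) Sufficiency, for every degree, follows from Theorem 4.1(d), after appending an identity block if $m=1$.

For necessity, note that $H_1$ has singularity degree at most two for every $p$. Indeed, take $y=e_1$, $Z_1=e_pe_p^T$ and
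$$Z_2=\sum_{j=2}^{p-1}e_je_j^T+e_{p+1}e_{p+1}^T-\frac12\sum_{j=1}^{p-1}\big(e_je_p^T+e_pe_j^T\big).$$
Both matrices are orthogonal to every $H_1(x)$, and $U_2=\operatorname{span}\{e_1\}$. By Proposition 4.1, a schedule that solves all the problems $(SDP_1)$ satisfies $r_k\epsilon_k^{\gamma_m}\to0$ for every $m\ge3$. Since $\gamma_m\to2$, the conclusion follows. □

## 5 Conclusions

Under the level-boundedness assumption (A), we found necessary and sufficient conditions on the parameters of the smoothed quadratic penalty method for its global minimizers to approach the solution set. The condition $r\epsilon^2\to0$ of [6] is exact for general constraints. It is also exact for the convergence of optimal values on each problem with a concave constraint that violates Slater's condition.

For minimizers under affine constraints, or concave constraints with locally Lipschitz derivative, the exponent $2$ can be increased. The largest possible increase was computed exactly, and it is exponentially small in the order of the matrix. These thresholds describe the worst case over a class, and an individual problem may tolerate more smoothing.
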